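# On the Fastest Possible Convergence of Gradient Methods that Reuse the Steepest Descent Stepsize

Claude

*Autonomous unpublished manuscript*

**Abstract**

From a simplified recurrence, Dai and Fletcher predicted that using each steepest descent stepsize $m$ times ceases to give superlinear convergence at dimension $2m$. We study the real iteration at and beyond this dimension, for a strictly convex quadratic whose Hessian has $n$ distinct eigenvalues. Each stepsize may be used any number of times from $1$ to $M$, where $M\ge2$, and these numbers may be chosen with full knowledge of the problem. For almost every starting point, no choice makes the gradient after $k$ iterations decay faster than $\exp(-Ck^2)$ if $n>2M$, or faster than $\exp(-Ck^3)$ if $n=2M$. If the pairwise sums of the eigenvalues are distinct, then from almost every starting point some choice attains these rates, up to the constant $C$. For $n>2M$ we also rule out multistep $Q$-superlinear convergence on every run in which no eigencomponent vanishes.

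## 1 Introduction

Using each steepest descent (SD) stepsize several times can change the order of convergence of the gradient method. This paper determines how much can be gained in this way when the number of repetitions is bounded.

We consider the minimization of $\frac12\mathbf x^TA\mathbf x$, with $A$ symmetric positive definite. The gradients of a gradient method satisfy
$$\mathbf g^{(k+1)}=(I-\alpha_kA)\mathbf g^{(k)}.\tag{1.1}$$
After a rotation, and after combining components that share an eigenvalue, we may take
$$A=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad \lambda_1>\dots>\lambda_n>0.\tag{1.2}$$
This reduction preserves statements about Lebesgue almost every starting point. Arithmetic is exact throughout.

A *cycle of length $m$* computes the SD stepsize $\mathbf g^T\mathbf g/\mathbf g^TA\mathbf g$ and uses it on $m$ consecutive iterations. Given $M\ge2$, a *schedule* is a sequence of cycle lengths in $\{1,\dots,M\}$. The constant schedule $m$ is the cyclic SD stepsize (CSDS) method [6]. A cycle of length two is an SD step followed by a Barzilai–Borwein (BB) step [2], and repeating it gives the Alternate Step method [3].

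We first recall what is known. The CSDS method converges at least $R$-linearly [3]. Dai and Fletcher [4] dropped certain logarithmic terms from its recurrence and showed that the resulting *simple* method changes behaviour at $n=2m$. For the real method, Gu [7] proved that if $n<2m$, then $\|\mathbf g^{(k)}\|\le\exp(-e^{ck})$ for large $k$ from almost every starting point. Li and Wang [11] gave exceptional starting points with linear convergence. For $n\ge2m$ we know of no published bound that limits the speed from a typical starting point, and the summary in [8, Table 1] leaves this range unclassified. Open sets of linear convergence are known for the BB method when $n\ge4$ [10], but that method is not given by a schedule.

Let $N_k$ be the least value of $\|\mathbf g^{(k)}\|$ over all schedules. Suppose that
$$\text{the sums }\lambda_i+\lambda_j,\quad 1\le i\le j\le n,\quad\text{are distinct},\tag{1.3}$$
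which excludes finitely many hyperplanes of spectra. Our main result is that, for almost every starting point and $k\to\infty$,
$$\log\frac1{N_k}\asymp\begin{cases}k^3&\text{if }n=2M,\\ k^2&\text{if }n>2M,\end{cases}\tag{1.4}$$
where $\asymp$ means that the ratio lies between positive constants. The lower bounds on $N_k$ do not need (1.3). In particular, Gu's condition $n<2m$ is necessary for every spectrum.

The upper bounds are achieved by one infinite schedule, which depends on $A$ and the starting point. For the exponent $k^2$ it uses only cycles of lengths one and two. Thus, under (1.3), a suitable ordering of SD and BB steps is $R$-superlinear from almost every starting point, however large $n$ is. The simple method cannot show this effect, which comes from the terms that it neglects.

Section 2 extends two quantities of Dai and Fletcher to the real iteration. Section 3 combines them with a volume estimate of Gu to obtain the lower bounds. Section 4 shows how a schedule can steer the iteration with exponential accuracy. The rates in (1.4) are attained in Sections 5 and 6, and Section 7 discusses what remains open.

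## 2 The Recurrence in Logarithmic Variables

At the start of a cycle, put
$$p_i=\log g_i^2,\qquad X=\log\|\mathbf g\|^2,\qquad w_i=e^{p_i-X},\qquad \mu=\sum_iw_i\lambda_i .$$
We call $\mathbf p$ the *state*. A cycle of length $m$ gives
$$p_i^+=p_i+2m\log|1-\lambda_i/\mu|.\tag{2.1}$$
Unless stated otherwise, positive constants $c,C$ and implied constants depend only on $A$ and $M$. No iteration increases $X$ or any $p_i$ by more than $O(1)$.

Adding the same constant to all $p_i$ does not change $\mu$. Hence (2.1) defines a map $T_m$ on $V=\mathbb R^n/\mathbb R(1,\dots,1)$, outside the null set on which $\mu$ is an eigenvalue. The next lemma is due to Gu [7, Lemma 5.1]. We repeat the argument because [7] assumes $n<2m$ throughout.

**Lemma 2.1** *For every $m\ge1$ and every measurable $E\subset V$, $\operatorname{vol}T_m^{-1}E\le(n-1)\operatorname{vol}E$.*

**Proof** Modulo constants, $T_m$ adds $2m\log|\lambda_i-\mu|$ to $p_i$. Its derivative is
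$$I-2m\,\mathbf u\mathbf v^T,\qquad u_i=(\lambda_i-\mu)^{-1},\quad v_i=w_i(\lambda_i-\mu).\tag{2.2}$$
This fixes $(1,\dots,1)$, and $\mathbf v^T\mathbf u=1$, so the Jacobian on $V$ is $1-2m$. Preimages of $\mathbf p^+$ correspond, through (2.1), to the real roots $\mu$ of
$$\sum_iw_i^+(\lambda_i-\mu)^{1-2m}=0.\tag{2.3}$$
The left side has no zero outside $(\lambda_n,\lambda_1)$ and is increasing between consecutive eigenvalues. So there are at most $n-1$ preimages, and a change of variables gives the result. *q.e.d.*

There are countably many finite schedules. Hence, for almost every starting point, no component ever vanishes under any schedule. We assume this whenever we speak of almost every starting point.

Let $\lambda_\iota$ be an eigenvalue nearest to $\mu$, and define
$$\theta=1-w_\iota,\qquad d=\max\Big\{0,\ \log\frac{\theta}{|\mu-\lambda_\iota|}\Big\}.$$
We have $\mu-\lambda_\iota=S_+-S_-$, where
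$$S_+=\sum_{i<\iota}w_i(\lambda_i-\lambda_\iota),\qquad S_-=\sum_{i>\iota}w_i(\lambda_\iota-\lambda_i),\qquad S_++S_-\asymp\theta.$$
Thus $d$ measures the cancellation between $S_+$ and $S_-$. The counterparts of the scalars used in [4, Section 3] are
$$\Psi=\sum_ip_i-2MX,\qquad \Phi=-\sum_i\log w_i\ge0,\qquad\text{so that}\quad \Psi+\Phi=(n-2M)X.\tag{2.4}$$

**Lemma 2.2** *There is a constant $d_0$ such that, on any cycle of length $m\le M$,*

*(a) $X^+=X+\log\theta+O(1)$;*

*(b) $\Psi^+\ge\Psi-2md-C$;*

*(c) $\theta^+\ge c\,\theta^{2M-1}$;*

*(d) if $d\ge d_0$, then $1<\iota<n$, $|\log(S_+/S_-)|\le Ce^{-d}$ and $\theta^+\ge c$.*

**Proof** We have $|\lambda_i-\mu|\asymp1$ for $i\ne\iota$, and $|\lambda_\iota-\mu|\le C\theta$. Hence $\sum_iw_i(\lambda_i-\mu)^{2m}\asymp\theta$, which is (a).

The change in $\sum_ip_i$ is at least $2m(\log\theta-d)-C$. Together with (a) and $(2m-2M)\log\theta\ge0$, this gives (b).

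The sums of $w_i|\lambda_i-\mu|$ over $\lambda_i>\mu$ and over $\lambda_i<\mu$ are equal, so each is at least $c\theta$. By Jensen's inequality and (a), each of these two groups has weight at least $c\theta^{2m-1}$ after the cycle. This proves (c).

Finally, if $d$ is large, then $S_+$ and $S_-$ agree to relative accuracy $O(e^{-d})$. The groups $i<\iota$ and $i>\iota$ then both have weight $\asymp\theta$. By (a), both have weight $\asymp1$ after the cycle, which proves (d). *q.e.d.*

## 3 Lower Bounds for All Schedules

The convergence discussed in [4] is $m$-step $Q$-superlinear. For this notion no volume estimate is needed, since a large cancellation forces the next cycle to be slow.

**Theorem 3.1** *Let $n>2M$ and $\ell\ge1$. There is $c=c(A,M,\ell)>0$ such that, for any schedule and starting point for which no component ever vanishes,*
$$\|\mathbf g^{(k+\ell)}\|\ge c\,\|\mathbf g^{(k)}\|$$
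*for infinitely many $k$ at which a cycle starts.*

**Proof** Suppose that $\theta\le\theta_0$ on all late cycles. If $\theta_0$ is small, Lemma 2.2(d) gives $d<d_0$ on all late cycles. By part (b) and (2.4), after $t$ cycles we have $X\ge-Ct$ for large $t$, with $C$ independent of $\theta_0$. Part (a) gives $X\le t(\log\theta_0+C)$ for large $t$. These bounds conflict for a sufficiently small $\theta_0=\theta_0(A,M)$.

Hence $\theta>\theta_0$ infinitely often. By parts (a) and (c), the $\ell$ cycles that start at such a time reduce $X$ by a bounded amount. They end at most $M\ell$ iterations after iteration $k+\ell$, and each iteration increases $X$ by at most $O(1)$. *q.e.d.*

To bound the $R$-rate we must bound the cancellations themselves. We use thin sets and the Borel–Cantelli lemma as in [7], and a union over exponentially many choices as in [8].

**Theorem 3.2** *Let $n\ge2M$. For every $A$ of the form (1.2) and almost every starting point,*
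$$\log\frac1{N_k}\le\begin{cases}\Big(\dfrac{\log(2n-2)}{2(n-2M)}+o(1)\Big)k^2&\text{if }n>2M,\\[3mm] \Big(\dfrac{\log(2n-2)}{6(n-1)}+o(1)\Big)k^3&\text{if }n=2M.\end{cases}$$

**Proof** On $\{\Phi\le R\}$ we have $|p_i-p_j|\le R$ for all $i,j$. For a fixed $\iota$, adding $t$ to all $p_i$ with $i<\iota$ adds $t$ to $\log(S_+/S_-)$. Lemma 2.2(d) and Fubini's theorem therefore give
$$\operatorname{vol}\{\Phi\le R,\ d\ge D\}\le CR^{n-2}e^{-D}\qquad(R\ge1,\ D\ge d_0).$$
Fix $B>\log(2n-2)$ and let $E_k=\{d\ge Bk+n\log(2+\Phi)\}$. Summing over dyadic ranges of $2+\Phi$ shows that $\operatorname{vol}E_k\le Ce^{-Bk}$ for large $k$.

At most $2^k$ finite schedules have total length $k$, and each has at most $k$ cycles. By Lemma 2.1, the states that one of them carries into $E_k$ have volume at most $C(2n-2)^ke^{-Bk}$. This is summable. So for almost every starting point there is $k_0$ such that, under every schedule, a cycle starting at iteration $k\ge k_0$ has
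$$d\le Bk+n\log(2+\Phi).\tag{3.1}$$

In the rest of the proof, constants may depend on the starting point. They do not depend on the schedule, since there are only finitely many ways to reach $k_0$. Let $R_k$ be the sum of $2md$ over the cycles before a cycle starting at $k$. Lemma 2.2(b), (2.4) and $X\le O(k)$ give
$$\Psi\ge-R_k-O(k),\qquad \Phi\le R_k+O(k).\tag{3.2}$$
By (3.1),
$$R_{k+m}\le R_k+2mBk+O(\log(k+R_k)).$$
In particular $R_{k+m}\le2R_k+O(k)$, so $\log(1+R_k)=O(k)$. Substituting this gives $R_k=O(k^2)$, and substituting again gives $R_k\le Bk^2+O(k\log k)$.

If $n>2M$, then $(n-2M)X\ge\Psi\ge-(B+o(1))k^2$.

If $n=2M$, note that $\theta$ is at least the geometric mean of the weights $w_i$ with $i\ne\iota$. Hence $\log\theta\ge-\Phi/(n-1)$. Summing Lemma 2.2(a) and using (3.2) gives $X\ge-(B+o(1))k^3/(3n-3)$.

Every iteration is followed within $M$ steps by the start of a cycle, so both bounds extend to all $k$. It remains to divide by two and let $B$ decrease to $\log(2n-2)$ along a sequence. *q.e.d.*

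Taking $M=m$, we see that for $n\ge2m$ the CSDS method almost never has $R$-order greater than one.

## 4 Steering with Two Dominant Components

From now on $n\ge4$ and (1.3) holds. A stepsize close to $1/\lambda_i$ suppresses component $i$, and stepsize formulae have been designed to exploit this; see for example [5]. Here only the schedule is at our disposal. We shall spend $O(J)$ cycles to make $|\mu-\lambda_i|$ exponentially small in $J$. Ordinary SD zigzagging then reproduces this stepsize up to $J$ times, and $p_i$ falls by an amount of order $J^2$.

Choose a pair of indices $(r,s)$ and write $z=p_r-p_s$. The *ideal* recurrence is (2.1), for all $n$ components, with $\mu$ replaced by
$$\hat\mu=\tfrac12(\lambda_r+\lambda_s)+\tfrac12(\lambda_r-\lambda_s)\tanh(z/2).$$
As in the two-dimensional analysis of [3, 4], it gives $z^+=-(2m-1)z$ and
$$\max(p_r^+,p_s^+)=\min(p_r,p_s)+O(1).\tag{4.1}$$

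We call $|z|$ the *level*, and call two cycles of length one a *zigzag*. An ideal zigzag restores $z$ and adds to $p_l-p_r$ the amount
$$f_l(z)=2\log\big|\beta_l+(\beta_l-1)\sinh^2(z/2)\big|,\qquad \beta_l=\Big(\frac{2\lambda_l-\lambda_r-\lambda_s}{\lambda_r-\lambda_s}\Big)^2.\tag{4.2}$$
By (1.3), the $\beta_l$ with $l\ne r,s$ are distinct and differ from $0$ and $1$.

If $\lambda_l$ is not between $\lambda_r$ and $\lambda_s$, then $\beta_l>1$ and each ideal cycle changes $p_l$ by $O(1)$. Otherwise there is a *resonance level* $\tau_l>0$, given by $\tanh^2(\tau_l/2)=\beta_l$. Cycles at levels bounded away from $\tau_l$ again change $p_l$ by $O(1)$. A zigzag at a small distance $\delta$ from $\tau_l$ changes it by $2\log\delta+O(1)$, and a single cycle there changes it by $O(|\log\delta|)$.

A *ramp* consists of $J$ cycles of length two, preceded if necessary by one of length one, so that $z$ ends at $+\gamma$, where $\gamma=3^J|z|$. If the initial level is bounded, it lowers $\max(p_r,p_s)$ by $\gamma/2+O(J)$. Inserting $\nu_j$ zigzags at each level $3^j|z|$ adds exactly $\sum_j\nu_jf_l(3^jz)$ to the final value of $p_l-p_r$. These integers $\nu_j$ are our controls.

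**Lemma 4.1** *Let $\gamma\to\infty$. Consider $L=e^{o(\gamma)}$ cycles, of which $o(\gamma)$ have length two and the rest have length one. Suppose that each $l\ne r,s$ satisfies one of the following.*

*(i) At the start of every ideal cycle, $p_l\le\min(p_r,p_s)-\gamma/2$ and $|\hat\mu-\lambda_l|\ge e^{-o(\gamma)}$.*

*(ii) The initial $p_l$ is at least $CL+\gamma/2$ below all ideal values of $p_r$ and $p_s$, where $C$ bounds the increase in one cycle.*

*Then, for large $\gamma$, the real and ideal values of $p_r$, $p_s$ and each $p_l$ satisfying (i) differ by at most $e^{-\gamma/3}$.*

**Proof** Put $\eta=e^{-\gamma/2}$ and use induction on the cycles. While the conclusion holds, all other weights are $O(\eta\min(w_r,w_s))$. Hence
$$\mu-\lambda_r=(\hat\mu-\lambda_r)(1+O(\eta)),$$
and likewise for $s$, with $\hat\mu$ evaluated at the real $z$. Thus $z^+=-(2m-1)z+O(\eta)$, and the accumulated error in $z$ is at most $CL3^{o(\gamma)}\eta$.

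The ideal increments of $p_r$ and $p_s$ are uniformly Lipschitz in $z$, and so is $\hat\mu$. Under (i), an error in $\mu$ affects the increment of $p_l$ with a factor at most $e^{o(\gamma)}$. Summing over the cycles bounds every error by $e^{o(\gamma)}\eta$, which closes the induction. *q.e.d.*

The next lemma replaces one member of the pair by a third component.

**Lemma 4.2** *Let $s\in\{1,n\}$, $l\ne r,s$, and $\kappa=4\log\big(|\lambda_l-\lambda_r||\lambda_l-\lambda_s|/(\lambda_r-\lambda_s)^2\big)$. Suppose that*
$$p_r-p_s=\gamma,\qquad p_r-p_l=4\gamma+\kappa+\zeta,$$
*where $\gamma$ is large and $|\zeta|\le1$, and that the remaining components are below $p_l$. After two real cycles of length two,*
$$p_r-p_l=\zeta+O(e^{-\gamma}),\qquad p_r-p_s=9\gamma+O(1),$$
*and all components other than $p_r,p_s$ have changed by $O(1)$.*

**Proof** In the first cycle $\mu-\lambda_r=(\lambda_s-\lambda_r)e^{-\gamma}(1+O(e^{-\gamma}))$. So $p_r$ falls by $4\gamma+O(1)$, and $p_s$ then leads by $3\gamma+O(1)$. Since $\lambda_s$ is extreme, there is no cancellation in the second cycle, and $|\mu-\lambda_s|\asymp e^{-3\gamma}$. So $p_s$ falls by $12\gamma+O(1)$. Substitution in (2.1) shows that the total change in $p_r-p_l$ is $-4\gamma-\kappa+O(e^{-\gamma})$. *q.e.d.*

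Now fix an index $b$ with $1<b<n$. The pair will alternate between $(b,1)$ and $(b,n)$. The other $n-3$ indices are called *passive*, and $D_l=p_b-p_l$ is the *depth* of $l$. Write $\{a,a'\}=\{1,n\}$. For a positive integer $J$, a state is *ready with parameters $(a,J,\gamma)$* if
$$\gamma=3^J|p_b-p_a|,\qquad J^{3/2}\le\gamma\le J^3,\qquad 4.6\gamma\le D_{a'}\le100\gamma,$$
and no level $3^{-j}\gamma$, $0\le j\le J$, is within $3^{-J}$ of a resonance level of the pair $(b,a)$.

**Lemma 4.3** *Consider a ready state with parameters $(a,J,\gamma)$, with $J$ large and all passive depths at least $D_{a'}+\gamma$. Prescribe an integer $J'$ and a number $\gamma'$ with*
$$J\le J'\le1.2J,\qquad \gamma/10\le\gamma'\le1.9\gamma,\qquad 2J'^{3/2}\le\gamma'\le J'^3/2.$$
*Then $O(J)$ cycles of lengths one and two lead to a ready state with parameters $(a',J',\gamma'')$, where $|\gamma''-\gamma'|\le3^{-J'/2}$. In this state $D_a=9\gamma+O(1)$, the value of $p_b$ is within $O(J)$ of the old $p_{a'}$, and each passive component has changed by $O(J)$.*

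*If some level $3^{-j}\gamma$, $0\le j\le J$, is within $3^{-J/2}$ of $\tau_i$, we can instead make $p_i$ change by $-\Delta+O(J)$, for any prescribed $\Delta\in[0,J^2]$.*

**Proof** We first work with the ideal recurrence for the pair $(b,a)$, and use a ramp to $\gamma$. In the second case we insert zigzags at the level close to $\tau_i$. Each lowers $p_i$ by between $J$ and $3J$, so at most $J$ of them lower it by $\Delta+O(J)$.

These cycles reduce $D_{a'}$ by $\gamma/2+O(J)$. To apply Lemma 4.2 with $(r,s,l)=(b,a,a')$ and a given small $\zeta>0$, we must reduce it by a further amount $R\in[\gamma/20,100\gamma]$.

Write $f=f_{a'}$ and $\varphi=f-f(0)$. Since $\beta_{a'}>1$, (4.2) gives $\varphi(u)\asymp\min(u^2,u)$ for $u>0$. So $\varphi(3u)/\varphi(u)$ and $R/\varphi(\gamma)$ are bounded. Let $P=C_1J$ with $C_1$ a large integer. Expand the positive number $R-Pf(0)$ greedily in the numbers $\varphi(3^jz)$, for $j=J,\dots,0$. The digits $\nu_j$ are bounded independently of $C_1$, and the remainder is less than $\varphi(z)$. We may therefore increase $\nu_0$ until $\sum\nu_j=P$, and then
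$$\sum_j\nu_jf(3^jz)=R+O(Jz^2)=R+O(J^79^{-J}).\tag{4.3}$$
Insert these zigzags into the ramp. Apart from those used for $\Delta$, only boundedly many cycles occur near resonance levels. By readiness, each changes a passive component by $O(J)$. The zigzags used for $\Delta$ are bounded away from the other resonance levels. Hence the passive components change as stated.

By (4.1), at the start of each cycle both members of the pair are at least the final $p_b$ minus $O(J)$. All other components stay at least $4\gamma-O(J)$ below that final value. Since $J=o(\gamma)$, they satisfy condition (i) of Lemma 4.1. That lemma and Lemma 4.2 yield a real state with
$$p_b-p_{a'}=\zeta+O(J^79^{-J}),\qquad\text{so that}\qquad \gamma''=3^{J'}\zeta+o(3^{-J'/2}).$$
Within distance one of $\gamma'$, the values of $\gamma''$ excluded by the resonance condition form boundedly many intervals of length $O(J'^33^{-J'})$. So $\zeta$ can be chosen to avoid them, with $|\gamma''-\gamma'|\le3^{-J'/2}$. The remaining assertions follow from Lemma 4.2, since $p_{a'}$ has changed by $O(J)$. *q.e.d.*

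We call this operation a *round*. The essential point is (4.3): a pair balanced to accuracy $|z|$ lets us balance the next pair to accuracy almost $z^2$. A bounded number of rounds makes up a *stage*. Put $Q_0=18n+100$.

**Lemma 4.4** *For each $Q\ge10$, the following holds for all sufficiently small $\varepsilon>0$, with constants depending on $A$ and $Q$. Consider a ready state with parameters $(1,J,\gamma)$, with $J$ large, $J^{7/4}\le\gamma\le2\varepsilon J^2$, and all passive depths at least $Q_0\gamma$. Prescribe an integer $J^*\in[J,QJ]$, a number $\gamma^*\in[\gamma,Q\gamma]$, and depths*
$$5\gamma^*\le D_n^*\le10\gamma^*,\qquad D_n^*\le D_i^*\le Q\gamma\quad(i\text{ passive}).$$
*Then $O(J)$ cycles of lengths one and two lead to a ready state with parameters $(1,J^*,\gamma^{**})$, where $|\gamma^{**}-\gamma^*|\le3^{-J^*/2}$. The component $p_b$ has fallen by at least $Q\gamma$, the new depth of $n$ is $D_n^*+O(1)$, and*
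$$p_i^{\rm new}=\min\{p_i^{\rm old},\ p_b^{\rm new}-D_i^*\}+O(J)\qquad(i\text{ passive}).\tag{4.4}$$

**Proof** We plan rounds $t=0,\dots,K-1$, with $K$ even, where round $t$ starts from nominal parameters $J_t,\gamma_t$. The $J_t$ rise from $J$ to $J_K=J^*$ with ratios at most $1.2$. The $\gamma_t$ run from $\gamma$ to $\gamma_K=\gamma^*$ with ratios in $[1/9,1.8]$, and are chosen as follows.

For $1\le t\le2(n-3)$ take $\gamma_t\in(\gamma_{t-1}/3,\gamma_{t-1}]$. Assign two consecutive such rounds to each passive index $i$. In one of them the pair encloses $\lambda_i$, and there we take $\gamma_t$ to be $\tau_i$ times a power of $3$. Afterwards move $\gamma_t$ to $D_n^*/9$ and hold it there for at least $Q$ rounds, up to $t=K-1$. This can be done with $K$ bounded in terms of $n$ and $Q$. Thus $\gamma_t\asymp\gamma$ and $J_t\asymp J$, and the size conditions of Lemma 4.3 hold.

Let $\pi_0,\pi_1$ be the initial values of $p_b,p_n$, and put $\pi_{t+1}=\pi_t-9\gamma_{t-1}$ for $t\ge1$. By Lemma 4.3, after $t$ rounds
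$$p_b=\pi_t+O(J),\qquad p_{a'}=\pi_{t+1}+O(J).$$
In the round tuned to $\tau_i$, take $\Delta=\max\{0,p_i^{\rm old}-\pi_K+D_i^*\}$. This is $O(\gamma)$, and so is at most $J^2$ if $\varepsilon$ is small.

It remains to check that, at the start of round $t$, the passive components are at least $\gamma_t$ below $p_{a'}$. For $t\le2(n-3)$ this follows from $\pi_{t+1}\ge\pi_0-(100+9t)\gamma$ and the value of $Q_0$. In later rounds they are at most $\pi_{K+1}+O(J)\le\pi_{t+1}-9\gamma_t+O(J)$. So every round can be carried out, and the conclusions follow. *q.e.d.*

## 5 Attaining the Rate $\exp(-ck^2)$

Fix $\varepsilon>0$, and let $J$ be a power of $3$. A state is *standard of order $J$* if it is ready with parameters $(1,J,\gamma)$, where $|\gamma-\varepsilon J^2|\le1$, and its passive depths are at least $Q_0\gamma$.

To reach such a state we use Akaike's theorem [1], which is also presented in [12]. It says that if $g_1^{(0)}g_n^{(0)}\ne0$, then along the even iterations of the SD method $w_1$ and $w_n$ tend to positive limits and all other weights tend to zero.

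**Lemma 5.1** *For almost every starting point there is an index $b$ for which standard states of arbitrarily large order can be reached by cycles of lengths one and two.*

**Proof** Constants in this proof may depend on $\varepsilon$ and the starting point. Run the SD method and take the pair $(1,n)$. Along even iterations $z\to z_\infty$, and the two-step increments of $p_l-p_1$ tend to $f_l(z_\infty)\in[-\infty,0]$ for $1<l<n$. We claim that, for almost every starting point,
$$z_\infty\ne0,\qquad f_l(z_\infty)\text{ has a unique maximizer }l=b,\qquad 3^j|z_\infty|\ne\tau_b\ \ (j\ge0).\tag{5.1}$$

If the maximum is zero, a maximizer satisfies $\beta_b+(\beta_b-1)\sinh^2(z_\infty/2)=-1$. This determines $\beta_b$ and implies $|z_\infty|>\tau_b$, so (5.1) holds.

Otherwise, by (4.2), failure of (5.1) confines $z_\infty$ to a countable set of values $z_0$ at which all $f_l(z_0)<0$. Use the variables $z$ and $\xi_l=w_l/(w_1+w_n)$, $1<l<n$. On a complex neighbourhood of $(z_0,\mathbf 0)$, two SD steps define a holomorphic map with $z^+=z+O(|\boldsymbol\xi|)$ and $|\boldsymbol\xi^+|\le\rho|\boldsymbol\xi|$, where $\rho<1$. Its iterates converge uniformly on a smaller neighbourhood. The limit of $z$ is therefore holomorphic, and equals $z$ when $\boldsymbol\xi=\mathbf 0$. So it equals $z_0$ only on a null set of real points. Lemma 2.1 now proves the claim. (Null sets are pulled back through the SD map in a similar way in [13].)

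Stop the SD method at a large even iteration $k$. Then $h=p_1-p_b$ tends to infinity with $k$, we have $h=O(k)$, and the other interior components are at least $ck$ below $p_b$. Choose levels $u,\gamma$ of the form $3^j|z|$, and a power $J$ of $3$, such that
$$u\asymp(\log h)^{9/10},\qquad \gamma\asymp(\log h)^{3/2},\qquad \gamma/10\le\varepsilon J^2\le1.9\gamma.$$
Then $J=o(u)$. The ramp to $\gamma$ has $O(\log\gamma)$ cycles, whose levels are bounded away from $\tau_b$ by (5.1). To apply Lemma 4.2 with $(r,s,l)=(1,n,b)$ and a given small $\zeta$, we need zigzags that add an amount $R=h+O(\gamma)$ to $p_b-p_1$.

By (4.2), for a constant $c_0$,
$$f_b(u)=2u+c_0-4\,\frac{1+\beta_b}{1-\beta_b}\,e^{-u}+O(e^{-2u}).$$
A block of four zigzags at level $3u$ adds $\alpha=4f_b(3u)\asymp u$. A block of three at level $u$ and one at level $9u$ adds $\alpha-\delta$, where $\delta\asymp e^{-u}$. Take $\lceil R/\alpha\rceil$ blocks of the first kind, and change at most $\alpha/\delta=h^{o(1)}$ of them to the second kind. In this way we obtain $R$ to within $\delta$.

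The number of cycles is $L=O(h/u)$, so $L=o(k)$ and $\log L=o(\gamma)$. Each cycle in a zigzag reduces $\max(p_1,p_n)-p_b$, and each cycle of the ramp increases it by at most $O(1)$. It is therefore always at least $4\gamma-O(\log\gamma)$. Hence $b$ satisfies condition (i) of Lemma 4.1, and the other interior indices satisfy (ii).

Lemmas 4.1 and 4.2 give a real state with
$$p_1-p_b=\zeta+O(e^{-u}),\qquad D_n=9\gamma+O(1),$$
and with passive depths at least $ck/2$. Since $e^{-u}=o(9^{-J})$, we can choose $\zeta$ as in Lemma 4.3 to make this state standard of order $J$. *q.e.d.*

**Theorem 5.1** *Let $n\ge4$ and assume (1.3). There is $c=c(A)>0$ such that, for almost every starting point, some schedule with cycle lengths one and two gives*
$$\|\mathbf g^{(k)}\|\le\exp(-ck^2)\qquad\text{for all large }k.$$

**Proof** Take $Q\ge10(Q_0+1)$ and $\varepsilon$ as in Lemma 4.4. By Lemma 5.1 we can reach a standard state of large order $J$. Apply Lemma 4.4 with
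$$J^*=3J,\qquad\gamma^*=9\varepsilon J^2,\qquad D_n^*=9\gamma^*,\qquad D_i^*=(Q_0+1)\gamma^*.$$
The result is standard of order $3J$, so the stage can be repeated indefinitely.

Let iteration $k$ belong to a late stage that starts at order $J$. The orders grow geometrically, so $k=O(J)$. Every stage lowers $p_b$, and the previous one lowered it by at least $cJ^2$. In a standard state $X=p_b+O(1)$, and $X$ rises by at most $O(J)$ during a stage. Hence $X\le-cJ^2+O(J)$ at iteration $k$. There are finitely many choices of $b$, so the final constant depends only on $A$. *q.e.d.*

## 6 The Critical Dimension $n=2M$

For $n=2m$, the simple method has a solution whose components form an arithmetic progression [4, Section 3]. Each cycle lowers the largest component by the common difference. We shall make the real iteration follow such a run, with difference of order $J^2$, for a number of cycles of order $J$. Errors may grow exponentially along the run, so all components must now be placed with exponential accuracy.

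Take the pair $(b,1)$, and put $q=n-2$ and $\mathbf f=(f_l)_{l\ne1,b}$.

**Lemma 6.1** *For every sufficiently small $u_*>0$ there is an integer $C_*$ with the following property. Let $u_j=3^j|z|$, and suppose that $u_t\in[u_*/2,2u_*]$ for some $t\ge0$. For each $\mathbf v\in\mathbb R^q$ there are integers $\nu_j$ such that*
$$\Big|\mathbf v-\sum_{j=0}^{t+q}\nu_j\mathbf f(u_j)\Big|\le C_*z^2,\qquad |\nu_j|\le\begin{cases}C_*&\text{if }j<t,\\ C_*(1+|\mathbf v|)&\text{if }j\ge t.\end{cases}$$

**Proof** Near zero, $f_l(u)-f_l(0)=2\log(1+\kappa_ly)$, where $y=\sinh^2(u/2)$ and the numbers $\kappa_l=1-1/\beta_l$ are distinct and nonzero. By the Vandermonde determinant, the Taylor coefficients of $y,\dots,y^q$ in $\mathbf f$ form a basis of $\mathbb R^q$. Since $y=u^2/4+O(u^4)$, so do those of $u^2,\dots,u^{2q}$.

Let $(E\mathbf f)(u)=\mathbf f(3u)$, and for $1\le i\le q$ define
$$\mathbf F_i=\prod_{0\le j\le q,\ j\ne i}(E-9^j)\,\mathbf f.$$
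Then $\mathbf F_i(u)$ is a fixed integer combination of $\mathbf f(u),\dots,\mathbf f(3^qu)$. Also $\mathbf F_i(u)=u^{2i}(\mathbf e_i+O(u^2))$ for some basis $\mathbf e_1,\dots,\mathbf e_q$. Use the maximum norm in this basis, and take $u_*\le1/2$ so small that the $O(u^2)$ terms have norm at most $1/(4q)$ for $u\le2u_*$.

Suppose that the current residual has norm at most $\rho$, where $\rho\ge4z^2$. For each $i$, take the largest $j\le t$ with $u_j^{2i}\le\rho/4$. Divide the $i$th coordinate of the residual by $u_j^{2i}$ and round towards zero. Subtract these multiples of the $\mathbf F_i(u_j)$ simultaneously. The new residual has norm at most $\rho/4+q\rho/(4q)=\rho/2$.

Start with $\rho=|\mathbf v|$ and halve until $\rho<4z^2$. A given $j<t$ is selected for $i$ only when $u_j^{2i}\le\rho/4<9^iu_j^{2i}$. This happens boundedly often, with bounded multipliers. The multipliers at $j=t$ are $O(\rho)$, and their moduli sum to $O(|\mathbf v|)$. *q.e.d.*

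Next we construct the run backwards from its end. List the indices as $b,1,n$, followed by the passive ones. The *gaps* $\sigma_1,\dots,\sigma_{n-1}$ of a state are the successive decreases of its components along the list.

**Lemma 6.2** *Let $n=2M$ and $\Gamma\to\infty$. Let $\mathbf p^\sharp$ have nonnegative gaps with*
$$\sigma_1\to0,\qquad\sigma_2\to\infty,\qquad\sum_j(n-j)\sigma_j=\tfrac12n(n-1)\Gamma.\tag{6.1}$$
*Let $L$ be a multiple of $n$ with $L\to\infty$ and $L=o(\Gamma)$. Then, for large $\Gamma$, there is a state $\mathbf p^\circ$, with all gaps $(1+o(1))\Gamma$, that $L$ cycles of length $M$ carry to $\mathbf p^\sharp$.*

*Moreover, there is $C_2=C_2(A)>1$ with the following property. If a state is within $\eta$ of $\mathbf p^\circ$ in $V$, and $C_2^L\eta\to0$, then these cycles carry it to within $C_2^L\eta$ of $\mathbf p^\sharp$ in $V$ and lower $X$ by at least $L\Gamma/3$.*

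**Proof** Given a state $\mathbf p^+$, let $i$ be last in the current list, at a large distance $H$ below the first. Suppose that either $\mathbf p^+=\mathbf p^\sharp$, or the first component is far above all the others. Then $\sum_{l\ne i}w_l^+(\lambda_l-\mu)^{1-n}$ has modulus $\asymp1$ near $\mu=\lambda_i$. For $\mathbf p^\sharp$ this uses $2\lambda_i\ne\lambda_b+\lambda_1$.

Since $n-1$ is odd, the intermediate value theorem gives a root of (2.3) with $|\mu-\lambda_i|\asymp e^{-H/(n-1)}$. In the corresponding preimage, $p_i=p_i^++nH/(n-1)+O(1)$, and the other components change by $O(1)$. Move $i$ to the front of the list. The new gaps are
$$\Big(\frac{\sigma_1+\dots+\sigma_{n-1}}{n-1},\ \sigma_1,\dots,\sigma_{n-2}\Big)+O(1).\tag{6.2}$$

The matrix in (6.2) is stochastic and primitive, and it preserves $\sum(n-j)\sigma_j$. Without the $O(1)$ terms, the gaps therefore stay nonnegative, each new first gap is at least $\Gamma/2$, and all gaps tend geometrically to $\Gamma$. The $O(1)$ terms accumulate to $O(L)=o(\Gamma)$. Hence the construction can be repeated $L$ times. The list is then in its original order, and we have found $\mathbf p^\circ$.

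At the start of each cycle of the forward run, $|\mu-\lambda_i|\asymp\theta$ and $\log\theta\le-\Gamma/2+o(\Gamma)$. A perturbation of size $\eta$ in $\mathbf p$ changes $\mu-\lambda_i$ by $O(\eta\theta)$, so these estimates hold on a neighbourhood of fixed radius. There $|\mathbf u|\le C/\theta$ and $|\mathbf v|\le C\theta$ in (2.2), so the derivative of $T_M$ is bounded. This and Lemma 2.2(a) prove the last assertion. *q.e.d.*

**Theorem 6.1** *Let $n=2M\ge4$ and assume (1.3). There is $c=c(A)>0$ such that, for almost every starting point, some schedule with cycle lengths in $\{1,2,M\}$ gives*
$$\|\mathbf g^{(k)}\|\le\exp(-ck^3)\qquad\text{for all large }k.$$

**Proof** Take $G\ge Q_0+1$, $Q=10n^2G$, $\varepsilon$ as in Lemma 4.4, and $u_*$ as in Lemma 6.1. We choose $G$, $\varepsilon$ and $u_*$ to be integer powers of $3$, with $3^{q+1}u_*$ below all resonance levels.

Begin with the stages of Theorem 5.1. By (4.4), a passive component that is not reset to its prescribed depth moves by only $O(J)$, while $p_b$ falls by at least $Q\gamma$. One whose depth is at most $Q\gamma$ is always reset. So we eventually have a standard state of large order $J$ with all passive depths at most $Q\gamma$. We show how to pass in $O(J)$ cycles to such a state of order $3J$, lowering $X$ by at least $cJ^3$.

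*The target.* Put $\gamma^\sharp=9\varepsilon J^2$ and $\Gamma=G\gamma^\sharp$. Choose $\zeta$ so that $3^{3J}\zeta$ is within $1/2$ of $\gamma^\sharp$ and at least a fixed distance from every number $3^j\tau_i$. Let $\mathbf p^\sharp$ have gaps
$$\zeta,\quad9\gamma^\sharp,\quad G'\gamma^\sharp,\quad0,\dots,0,$$
with $G'$ determined by (6.1). Then $G\le G'\le n^2G$. Every state within $o(3^{-3J})$ of $\mathbf p^\sharp$ in $V$ is therefore standard of order $3J$, with the required upper bound on its passive depths.

Choose a multiple $L\asymp J$ of $n$ with $C_2^L\le3^J$, and take $\mathbf p^\circ$ from Lemma 6.2. Denote its first gap by $\gamma^*$ and its depths by $D_l^\circ$. It suffices to come within $O(3^{-9J/2})$ of $\mathbf p^\circ$ in $V$, using $O(J)$ cycles.

*Coarse placement.* Put $\mathbf v_*=\sum_{j=0}^q\mathbf f(3^ju_*)$, and let $\Lambda$ be an integer constant to be chosen. Apply Lemma 4.4 with $J^*=9J$, this $\gamma^*$, and
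$$D_l^*=D_l^\circ+4.5\gamma^*+\Lambda J(\mathbf v_*)_l\qquad(l\ne1,b).$$
Its hypotheses hold for large $J$, because $\gamma^*\sim\Gamma$, $D_n^*\sim6.5\Gamma$, and the passive $D_i^*$ lie between $7\Gamma$ and $(n+5)\Gamma$. We obtain depths $D_l^*+O(J)$, with an implied constant independent of $\Lambda$.

*Fine placement.* Since $\Gamma$ is a power of $3$, the levels $u_j$ of the new state include one with $u_t=(1+o(1))u_*$. Consider the ideal ramp to $\gamma^{**}$, followed by two zigzags at that level. By (4.1) and readiness, this reduces each depth $D_l$, $l\ne1,b$, by $4.5\gamma^*+O(J)$.

Insert $C_*$ zigzags at each level $u_j$ with $j<t$, and $\Lambda J$ at each of $u_t,\dots,u_{t+q}$. The final depths become $\mathbf D^\circ+\mathbf v$, where $|\mathbf v|\le C_3J$ for large $J$ and $C_3$ is independent of $\Lambda$.

Fix $\Lambda>C_*(C_3+1)$, and add the integers of Lemma 6.1 to these numbers of zigzags. All the numbers remain nonnegative, and their sum is $O(J)$. The ideal final depths are now $\mathbf D^\circ+O(J^49^{-9J})$, and the first gap is within $3^{-9J/2}$ of $\gamma^*$.

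Every component outside the pair changes by $O(J)$ and ends at depth at least $(2-o(1))\Gamma$. By (4.1) and readiness, condition (i) of Lemma 4.1 holds for all of them. So the real state is within $O(3^{-9J/2})$ of $\mathbf p^\circ$ in $V$.

*Conclusion.* Now perform $L$ cycles of length $M$. By Lemma 6.2 they lower $X$ by at least $L\Gamma/3\asymp J^3$, and end within $O(3^{-7J/2})$ of $\mathbf p^\sharp$ in $V$. The procedure can thus be repeated with $3J$ in place of $J$. During it $k=O(J)$ and $X$ rises by at most $O(J)$, so the bound follows as in Theorem 5.1. *q.e.d.*

Theorems 3.2, 5.1 and 6.1 together prove (1.4).

## 7 Discussion

The dimension $2M$ suggested by the simple method is a true threshold for the real iteration, and varying the cycle lengths cannot move it. Under (1.3), for almost every starting point, the best attainable value of $\log(1/\|\mathbf g^{(k)}\|)$ grows at least exponentially below the threshold [7], like $k^3$ at it, and like $k^2$ above it.

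Above the threshold, however, the neglected terms can decide the order of convergence. In the simple method the analogue of $\Psi$ never decreases under any schedule, so the argument of [4, Theorem 3.1] shows that the gradient does not even tend to zero. The real terms are bounded above but not below, and Section 4 makes them large and negative on a positive fraction of the iterations.

Our schedules use the eigenvalues and require very high precision, so they are examples and not practical algorithms. If other stepsizes are allowed, the reciprocals of the eigenvalues give finite termination, and there are practical methods that approximate them [9]. We have not removed (1.3) from the constructions, nor found the best constants in (1.4). The lower bounds do not cover the BB method itself.

Finally, we have not proved that a *constant* cycle length with $n>2m$ gives only $R$-linear convergence from almost every starting point. Theorem 3.1 excludes $Q$-superlinear convergence, but the $R$-rate is only confined between $\exp(-Ck^2)$ and $\exp(-ck)$. Theorem 5.1 shows that any improvement of the exponent $2$ must use more about the method than a bound on its cycle lengths.

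## References

[1] H. Akaike, *On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method*, Ann. Inst. Statist. Math., 11 (1959), pp. 1–16.

[2] J. Barzilai and J. M. Borwein, *Two-point step size gradient methods*, IMA J. Numer. Anal., 8 (1988), pp. 141–148.

[3] Y. H. Dai, *Alternate step gradient method*, Optimization, 52 (2003), pp. 395–415.

[4] Y. H. Dai and R. Fletcher, *On the asymptotic behaviour of some new gradient methods*, Report NA/212, University of Dundee, 2003; Math. Program., 103 (2005), pp. 541–559.

[5] R. De Asmundis, D. di Serafino, F. Riccio and G. Toraldo, *On spectral properties of steepest descent methods*, IMA J. Numer. Anal., 33 (2013), pp. 1416–1435.

[6] A. Friedlander, J. M. Martínez, B. Molina and M. Raydan, *Gradient method with retards and generalizations*, SIAM J. Numer. Anal., 36 (1999), pp. 275–289.

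[7] R. Gu, *Doubly exponential convergence of the cyclic steepest descent method for strictly convex quadratics in arbitrary dimensions*, arXiv:2609.25800, 2026.

[8] R. Gu, *Superlinear convergence of cyclic gradient methods with historical Ritz step sizes*, arXiv:2610.32705, 2026.

[9] G. Ferrandi and M. E. Hochstenbach, *Limited memory gradient methods for unconstrained optimization*, arXiv:2308.15145, 2023.

[10] D. Li, X. Jiang and M. Hong, *Barzilai-Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\ge4$*, arXiv:2607.21579, 2026.

[11] Y. Li and Q. Wang, *Counterexamples to $R$-superlinear convergence of cyclic steepest descent*, arXiv:2610.00939, 2026.

[12] J. Nocedal, A. Sartenaer and C. Zhu, *On the behavior of the gradient norm in the steepest descent method*, Comput. Optim. Appl., 22 (2002), pp. 5–35.

[13] T. Yu, *The essential best and average rate of convergence of the exact line search gradient descent method*, Numer. Algorithms, 103 (2026), pp. 683–710.
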